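# Polylogarithmic Smoothed Convergence of the Exact Sequence-Form Double-Oracle Algorithm in Games with Bounded Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequence-form double-oracle algorithm computes an exact Nash equilibrium of a two-player zero-sum extensive-form game with perfect recall. Its general iteration bound is linear in the number $N$ of sequences, and its authors asked how many iterations to expect. We answer this question in a smoothed model, where the game is arbitrary and each sequence receives an independent random bonus of bounded density. Our bounds depend on a parameter $\Lambda$, the *coupling*, which compares the interaction between the players' decisions with the spread of the bonuses. For bounded utilities, independent private types, boundedly many sequences per type and bonuses of constant spread, $\Lambda$ is a constant, however many types there are.

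We prove that (1) the algorithm reaches an exact equilibrium of the perturbed game in $O(\Lambda^4\log N+\Lambda^2\log^2N)$ expected iterations, for every initialization and tie-breaking rule; (2) the equilibrium randomizes in only $O(\Lambda^2)$ information sets in expectation, independently of $N$, which is tight up to a logarithmic factor; and (3) the algorithm can need $\Omega(\sqrt\Lambda)$ iterations, and $\Omega(\log N/\log\log N)$ iterations at constant $\Lambda$.

## 1. Introduction

Double-oracle algorithms solve a large game through a series of restricted games, each obtained from the last by adding best responses. Bošanský, Kiekintveld, Lisý, and Pěchouček (2014) built the restricted games from sequences of actions, so that one best response can enlarge the game in many information sets at once. They found that a small equilibrium support does not by itself make the algorithm fast, and conjectured that it benefits from adding several actions per iteration. They left open the expected number of iterations and the properties of a game that determine it.

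The known guarantee counts only one new sequence per iteration. This cannot be improved by more than a constant factor in the worst case, even when each player draws an independent type and makes one binary decision (Section 6.2).

We show that random perturbation of such games reduces the number of iterations exponentially. Suppose that Nature deals independent private types, each type has at most $M$ sequences, and utilities lie in $[-1,1]$. Give each sequence of each type an independent bonus with density at most $1/\alpha$. The algorithm then finds an exact equilibrium of the perturbed game in

$$\operatorname{poly}(M,1/\alpha)\cdot\log^2N$$

expected iterations. The payoff matrix may have full rank, and the types may have arbitrary probabilities. Theorem 5.7 covers all games with perfect recall, with the coupling $\Lambda$ in place of $M/\alpha$.

The proof rests on a structural result. In a perturbed game, the expected number of information sets where the equilibrium randomizes is $O(\Lambda^2)$, whatever the size of the game (Theorem 5.3). The equilibrium is therefore a mixture of $O(\Lambda^2)$ pure profiles in expectation. This is an exact, finite counterpart of the purification theorems for games with a continuum of types.

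To bound the iterations, we group them by their error $\varepsilon$. Within a group, best responses disagree only where two actions are nearly tied at the equilibrium. Apart from a few exceptions, these near ties have total weight of order $\sqrt\varepsilon$, and every iteration uses up weight of the same order. Each group is therefore small, and only $O(\log N)$ groups are needed.

Sections 2 and 3 give related work and background, and Section 4 states the algorithm. Section 5 proves the upper bounds. Section 6 applies them to specific domains and proves the lower bounds.

## 2. Related Work

McMahan, Gordon, and Blum (2003) introduced the double-oracle algorithm with pure strategies as its building blocks. Zhang and Sandholm (2024) proved exponential lower bounds for that version, using adversarial tie-breaking in the case of game trees. The sequence-form algorithm and the closely related XDO (McAleer, Lanier, Wang, Baldi, & Fox, 2021) have iteration bounds linear in the size of the game. The guarantees of Tang, Dinh, McAleer, and Yang (2023) depend on the number of restricted games, which is the quantity we bound for the exact algorithm.

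Other work changes the algorithm. Dziwoki and Horčík (2025) randomize the best-response oracle and obtain logarithmic bounds for approximately solving particular hard games. Maiti, Boczar, Jamieson, and Ratliff (2025) solve matrix games with small supports from few payoff queries. To our knowledge, no earlier work gives a polylogarithmic bound on exact termination of the sequence-form algorithm for a general class of games.

Smoothed analysis is due to Spielman and Teng (2004). We use the bounded-density model of Beier and Vöcking (2006). Lemmas 5.4 and 5.5 follow the approach of their winner-gap lemma and of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Anagnostides and Sandholm (2024) give smoothed bounds for gradient methods in matrix games, which are polynomial in the dimensions of the game.

Harsanyi (1973) showed how private payoff disturbances remove the need to randomize. Milgrom and Weber (1985) proved purification results under independence and continuity assumptions on types. These results use atomless type spaces. For finite games, Koller and Megiddo (1996) bound supports in terms of the size of the tree, and Schmid, Moravčík, and Hladík (2014) bound them locally in terms of the hidden information.

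Our support bound uses a change of variables, as is common when counting equilibria of random games (McLennan & Berg, 2005). It also uses an elementary case of the fact that monotone maps are almost everywhere single-valued (see Alberti & Ambrosio, 1999).

## 3. Technical Background

### 3.1 The Sequence Form

We consider finite two-player zero-sum games with perfect recall, in the sequence form (von Stengel, 1996). A nonempty sequence is written $\sigma=Ia$, where $a$ is its last action and $I$ is the information set where $a$ is taken. The sequence leading to $I$ is $\mathsf{seq}(I)$. Let $\Sigma$ be the set of nonempty sequences of both players, and let $N=|\Sigma|\ge2$.

A *profile* is a pair of realization plans $z=(x,y)\in[0,1]^\Sigma$. It satisfies the flow equations $\sum_a z(Ia)=z(\mathsf{seq}(I))$, where $z(\emptyset)=1$. Profiles form a polytope $\mathcal Z$. Its vertices are the pure profiles, which we identify with their supports.

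Up to an additive constant, the expected utility of player 1 is

$$U(x,y)=x^\top Ay+\langle c_1,x\rangle-\langle c_2,y\rangle .$$

Define

$$S=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad c=(c_1,c_2),\qquad u(z)=Sz+c .$$

The matrix $S$ is skew-symmetric. A pair of best responses to $z$ is a maximizer of $\langle u(z),\cdot\rangle$ over $\mathcal Z$. The error of $z$ is

$$\operatorname{gap}(z)=\max_{z'\in\mathcal Z}\langle u(z),z'-z\rangle=\max_{x'}U(x',y)-\min_{y'}U(x,y'),$$

and $z$ is a Nash equilibrium exactly when its gap is zero.

### 3.2 Continuations, Switches, and Bases

A *continuation at $I$* is a 0/1 vector that selects one action at $I$ and, recursively, one action at each information set whose leading sequence has been selected. A *switch at $I$* is the difference of two continuations at $I$.

A *base* $B\subseteq\Sigma$ contains exactly one sequence $Ia$ for each information set $I$. Following $B$ gives a pure profile $z^B$. For $\sigma=Ia\notin B$, let $d_\sigma$ be the continuation that plays $a$ and then follows $B$, minus the continuation at $I$ that follows $B$ throughout. Every profile satisfies

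$$z=z^B+\sum_{\sigma\notin B}z(\sigma)\,d_\sigma. \tag{1}$$

Indeed, both sides satisfy the flow equations and agree outside $B$, which determines the remaining coordinates from the root down.

Given $u\in\mathbb R^\Sigma$, let $V(I)$ be the maximum of $\langle u,\pi\rangle$ over continuations $\pi$ at $I$. The *slack* of a sequence is

$$s(Ia)=V(I)-u(Ia)-\sum_{J:\,\mathsf{seq}(J)=Ia}V(J)\ \ge\ 0 .$$

If all sequences in $B$ have slack zero, then following $B$ attains $V$ everywhere, so

$$\langle u,d_\sigma\rangle=-s(\sigma)\qquad\text{for all }\sigma\notin B. \tag{2}$$

### 3.3 Perturbed Games

Positive numbers $m_I$ are *weights* for a game if

$$|d^\top Sd'|\le m_Im_J\qquad\text{for every switch }d\text{ at }I\text{ and every switch }d'\text{ at }J. \tag{3}$$

Thus $m_Im_J$ bounds how much a change of plan at $J$ can alter the benefit of a change of plan at $I$. Every game has weights. We write $m_\sigma=m_I$ for $\sigma=Ia$, and $W=\sum_{\sigma\in\Sigma}m_\sigma$.

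**Definition 3.1** In a *perturbed game with coupling $\Lambda$*, the tree, the matrix $A$, and the weights are fixed. The coordinates of $c$ are independent random variables, $c_\sigma$ has a density bounded by $\phi/m_\sigma$, and $\Lambda=\phi W\ge1$.

The distributions are otherwise arbitrary. In particular, $c$ can be the vector of any given game plus independent bonuses. In the sequence-form linear program, this perturbs the objective and the right-hand sides of the best-response constraints. The condition $\Lambda\ge1$ can always be met by increasing $\phi$.

## 4. The Sequence-Form Double-Oracle Algorithm

### 4.1 Main Loop

The algorithm maintains a set $R$ of allowed sequences. Initially, $R$ is any nonempty union of pure profiles. Iteration $t$ has three steps:

1. Compute an equilibrium $z_t$ of the game restricted to profiles supported in $R$.
2. Compute a pair $\beta_t$ of pure best responses to $z_t$ in the full game.
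3. If $\operatorname{gap}(z_t)=0$, return $z_t$. Otherwise add the sequences of $\beta_t$ to $R$.

Every iteration except the last adds a new sequence, so there are at most $N$ iterations. We allow the initial set and all tie-breaking to be chosen by an adversary who knows $c$.

### 4.2 Temporary Leaves

This is the algorithm of Bošanský et al. (2014) under their standard policy, in which both players respond in each iteration. Their description also uses default strategies and temporary leaves, because their best responses omit information sets that the opponent prevents from occurring. Temporary leaves never arise if the opponent cannot prevent any information set from occurring.

Every perturbed game can be written as a tree with this property. Nature secretly chooses between the original game, a solitaire game for player 1, and a solitaire game for player 2. In a solitaire game, after each sequence $\sigma$ Nature either stops or moves to one of the information sets following $\sigma$, each with positive probability. Stopping pays the bonus of $\sigma$, and utilities are rescaled to cancel the new chance probabilities. On this tree their algorithm is the loop above, initialized with best responses to the default strategies.

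## 5. Theoretical Results

We first bound the number of exact ties at the equilibrium. We then bound the near ties and the distance from approximate equilibria to the exact one. Finally, we charge the iterations to ties and near ties. Throughout, the game is a perturbed game with coupling $\Lambda$.

Let $z^*$ be an equilibrium and let $s$ be the slacks for $u^*=u(z^*)$. Let $B$ contain the first action of slack zero at each information set, and define

$$E=\{\sigma\notin B:s(\sigma)=0\},\qquad k=|E| .$$

By (1) and (2), $\langle u^*,z^B-z^*\rangle=\sum_\sigma s(\sigma)z^*(\sigma)$. The left side is at most zero, so $z^*$ vanishes on sequences of positive slack.

Let $D$ be the matrix with columns $d_\sigma$ for $\sigma\in E$, and let $\Gamma=D^\top SD$. Writing $\zeta$ for the restriction of $z^*$ to $E$, equations (1) and (2) give

$$z^*=z^B+D\zeta,\qquad \Gamma\zeta=-D^\top(Sz^B+c). \tag{4}$$

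Note that $D^\top c$ equals $c_E$ plus a linear function of $c_B$.

**Lemma 5.1** *With probability one, the equilibrium is unique and $\Gamma$ is nonsingular.*

**Proof** There are finitely many pairs $(B,E)$. If $E$ is empty, (4) gives one profile. Otherwise $D^\top c$ has a density, so if $\Gamma$ is singular, (4) is solvable with probability zero. If $\Gamma$ is nonsingular, it gives one candidate. Hence the set of equilibria is almost surely finite. It is also nonempty and convex. □

**Lemma 5.2** *For every $F\subseteq\Sigma$ of size $j\ge1$,*

$$\Pr[E=F]\le j^{j/2}\prod_{\sigma\in F}\phi m_\sigma .$$

**Proof** Fix the coordinates of $c$ outside $F$. Consider any base $B$ disjoint from $F$ for which the matrix $\Gamma_B$ of the pair $(B,F)$ is nonsingular. Solving (4) for $c_F$ gives an affine bijection

$$c_F=G_B(\zeta)=-\Gamma_B\zeta+\text{constant}.$$

Let $X_B$ be the set of $\zeta$ such that, with $c_F=G_B(\zeta)$, the vector $z=z^B+D\zeta$ is nonnegative and satisfies $\langle u(z),d_\tau\rangle\le0$ for all $\tau\notin B$. This is a polytope in $[0,1]^F$. Each such $z$ is an equilibrium by (1), because equality holds for $\tau\in F$ and $z(\tau)=0$ for the other $\tau\notin B$. Up to a null event, $E=F$ implies $c_F\in\bigcup_BG_B(X_B)$.

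There may be exponentially many bases, so we must avoid a union bound over them. If $z$ and $z'$ are equilibria for $c$ and $c'$, adding their equilibrium inequalities and using skew-symmetry gives

$$\langle c-c',z-z'\rangle\ge0 .$$

Suppose $\zeta$ lies in $X_{B'}$ and in the interior of $X_B$. For all small $h$, this inequality yields

$$0\le\langle G_B(\zeta+h)-G_{B'}(\zeta),h\rangle=\langle G_B(\zeta)-G_{B'}(\zeta),h\rangle ,$$

since $h^\top\Gamma_Bh=0$. Hence $G_B(\zeta)=G_{B'}(\zeta)$.

Order the bases, and let $X'_B$ be $X_B$ minus all earlier polytopes. Boundaries of polytopes have volume zero, so the sets $G_B(X'_B)$ cover $\bigcup_BG_B(X_B)$ up to a null set. The sets $X'_B$ are disjoint subsets of the unit cube. Therefore

$$\operatorname{vol}\Big(\bigcup_BG_B(X_B)\Big)\le\max_B|\det\Gamma_B|\le j^{j/2}\prod_{\sigma\in F}m_\sigma^2 ,$$

by (3) and Hadamard's inequality. The density of $c_F$ is at most $\prod_{\sigma\in F}\phi/m_\sigma$, which proves the lemma. □

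**Theorem 5.3** *In a perturbed game with coupling $\Lambda$, the equilibrium randomizes in at most $k$ information sets and is a mixture of at most $k+1$ pure profiles, where*

$$\mathbb E[k]\le30\Lambda^2+2,\qquad\Pr[k>K]\le2^{1-K}\quad\text{for all }K\ge30\Lambda^2 .$$

**Proof** Summing Lemma 5.2 over sets of size $j$ gives

$$\Pr[k=j]\le\frac{j^{j/2}\Lambda^j}{j!}\le\Big(\frac{e\Lambda}{\sqrt j}\Big)^j .$$

This is at most $2^{-j}$ for $j\ge30\Lambda^2$, which gives both estimates. The equilibrium is supported in $B\cup E$, so each information set where it randomizes contains an action from $E$. By (1), the profiles supported in $B\cup E$ form a face of dimension at most $k$. Carathéodory's theorem completes the proof. □

We next count near ties, discounting those of small weight. For $\theta,\mu>0$, let

$$Y(\theta,\mu)=\sum_{\sigma:\ 0<s(\sigma)\le\theta m_\sigma}\min\{1,m_\sigma/\mu\}.$$

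**Lemma 5.4** *For every $F\subseteq\Sigma$,*

$$\Pr\big[\,0<s(\sigma)\le\theta m_\sigma\text{ for all }\sigma\in F\,\big]\le(\phi\theta)^{|F|}.$$

*Consequently, $\Pr[Y(\theta,\mu)>3\Lambda\theta/\mu]\le e^{-\Lambda\theta/\mu}$.*

**Proof** The event is empty if $F$ contains all actions of some information set. Otherwise, consider the game in which the actions in $F$ are forbidden. By Lemma 5.1 it almost surely has a unique equilibrium $z^\circ$, which does not depend on $c_F$.

On the event in question, $z^*$ avoids $F$, so $z^*=z^\circ$. Moreover, no action in $F$ attains a maximum in the backward induction that computes $V$. Hence $V$ agrees with the values computed from $u(z^\circ)$ with these actions left out of every maximum, and those values do not depend on $c_F$. It follows that $s(\sigma)=t_\sigma-c_\sigma$ for $\sigma\in F$, where $t_\sigma$ depends only on the coordinates outside $F$. Given those coordinates, each $c_\sigma$ must fall in a fixed interval of length $\theta m_\sigma$. This proves the first claim.

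Let $\chi_\sigma$ be the indicator of $0<s(\sigma)\le\theta m_\sigma$, and let $a_\sigma=\min\{1,m_\sigma/\mu\}$. Since $e^a\le1+2a$ on $[0,1]$, expanding the product and applying the first claim gives

$$\mathbb E\,e^{Y}\le\mathbb E\prod_\sigma(1+2a_\sigma\chi_\sigma)\le\prod_\sigma(1+2a_\sigma\phi\theta)\le e^{2\Lambda\theta/\mu}.$$

Markov's inequality gives the second claim. □

Slacks do not control the probabilities of tied actions. For these we use

$$\lambda_\sigma(\varepsilon)=\max\{|z(\sigma)-z^*(\sigma)|:\operatorname{gap}(z)\le\varepsilon\},\qquad\Psi(\varepsilon)=\sum_\sigma m_\sigma^2\lambda_\sigma(\varepsilon)^2 .$$

**Lemma 5.5** *For every $\varepsilon>0$, $\ \mathbb E\,\Psi(\varepsilon)\le4\varepsilon\Lambda$.*

**Proof** Let $\sigma$ belong to player 1; the other case is symmetric. Fix all coordinates of $c$ except $\gamma=c_\sigma$. Write $\min_yU(x,y)=f(x)+\gamma x(\sigma)$, where $f$ is concave and does not depend on $\gamma$. The function $g(v)=\max\{f(x):x(\sigma)=v\}$ is concave on a subinterval of $[0,1]$. Define

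$$\ell(\gamma,v)=\max_{v'}\big(g(v')+\gamma v'\big)-g(v)-\gamma v\ \ge\ 0 .$$

For almost every $\gamma$, the maximizer $v(\gamma)$ is unique and equals $z^*(\sigma)$. Also, $\operatorname{gap}(z)\le\varepsilon$ implies $\ell(\gamma,z(\sigma))\le\varepsilon$.

We integrate $|v-v(\gamma)|$ over the region $\ell\le\varepsilon$ in two orders. For fixed $v$, the function $\ell$ is convex and nonnegative in $\gamma$, with derivative $v(\gamma)-v$. Its total variation on the interval where $\ell\le\varepsilon$ is at most $2\varepsilon$. The double integral is therefore at most $2\varepsilon$.

For fixed $\gamma$, the set of $v$ with $\ell\le\varepsilon$ is an interval containing $v(\gamma)$ and a point at distance $\lambda_\sigma(\varepsilon)$ from it. The integral over $v$ is thus at least $\lambda_\sigma(\varepsilon)^2/2$.

Hence $\int\lambda_\sigma(\varepsilon)^2\,d\gamma\le4\varepsilon$, and so $\mathbb E\,\lambda_\sigma(\varepsilon)^2\le4\varepsilon\phi/m_\sigma$. Multiply by $m_\sigma^2$ and sum over $\sigma$. □

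Geometrically, this calculation is Mamikon's sweeping-tangent argument (Apostol & Mnatsakanian, 2012).

We now turn to the algorithm. Define

$$\operatorname{dist}(z)=\sum_{\sigma\notin B}m_\sigma|z(\sigma)-z^*(\sigma)|\ \le\ W .$$

By (1) and (3), every switch $d$ at $I$ satisfies

$$|\langle u(z)-u^*,d\rangle|\le m_I\operatorname{dist}(z). \tag{5}$$

By (1), (2), and skew-symmetry,

$$\sum_\sigma s(\sigma)z(\sigma)=\langle u^*,z^*-z\rangle=\langle u(z),z^*-z\rangle\le\operatorname{gap}(z). \tag{6}$$

**Lemma 5.6** *Let $\delta>0$ and $g\ge0$. In any run, the number of iterations with $\operatorname{dist}(z_t)\le\delta$ and $\operatorname{gap}(z_t)>g$ is at most*

$$1+2k+2\sum_{\sigma:\ 0<s(\sigma)\le\delta m_\sigma}\min\{1,\,2\delta m_\sigma/g\},$$

*where the minimum is read as 1 if $g=0$.*

**Proof** Let $\mathcal T$ be the set of these iterations, and write $u_t=u(z_t)$. If $\beta_t$ selects an action at $I$, let $\beta_t|_I$ be its continuation at $I$. This continuation is optimal for $u_t$, since otherwise $\beta_t$ could be improved.

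First let $t\in\mathcal T$ and $Ia\in\beta_t$, and let $\pi$ be the continuation at $I$ that follows $B$. By (5),

$$0\le\langle u_t,\beta_t|_I-\pi\rangle\le\langle u^*,\beta_t|_I-\pi\rangle+\delta m_I\le-s(Ia)+\delta m_I .$$

So the best responses in $\mathcal T$ use only sequences with $s(\sigma)\le\delta m_\sigma$. Call such a sequence *contested* if its information set has a second one.

Now take any $t\in\mathcal T$ other than the first. Let $P$ be the union of the earlier best responses in $\mathcal T$. It is closed under prefixes and is allowed in iteration $t$. Call $Ia\in\beta_t\setminus P$ a *departure* if $\mathsf{seq}(I)$ is empty or belongs to $P$. The departures lie in disjoint subtrees, and every sequence of $\beta_t\setminus P$ equals or extends one of them.

For each departure $Ia$, some earlier $\beta_{t'}$ with $t'\in\mathcal T$ selects another action at $I$. Thus $Ia$ is contested. By (5) and the optimality of $\beta_{t'}|_I$ for $u_{t'}$,

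$$\langle u_t,\beta_t|_I-\beta_{t'}|_I\rangle\le\langle u_{t'},\beta_t|_I-\beta_{t'}|_I\rangle+2\delta m_I\le2\delta m_I .$$

Replace $\beta_t|_I$ by $\beta_{t'}|_I$ at every departure, where $t'$ may depend on the departure. The resulting profile $\beta'$ is supported in $P$. Since $z_t$ solves the restricted game, $\langle u_t,\beta'\rangle\le\langle u_t,z_t\rangle$. Therefore

$$g<\operatorname{gap}(z_t)\le\langle u_t,\beta_t-\beta'\rangle\le2\delta\sum_{\text{departures }\sigma}m_\sigma .$$

It follows that the numbers $\min\{1,2\delta m_\sigma/g\}$ sum to at least one over the departures of iteration $t$. A sequence is a departure at most once, so $|\mathcal T|-1$ is at most their sum over all contested sequences.

Within an information set, the contested sequences have equal weights, and at least half of them lie outside $B$. Those outside $B$ either belong to $E$ or have positive slack. This gives the stated bound. □

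The construction of $\beta'$ is where the sequence form is essential. It combines parts of many earlier best responses, which a restricted game built from whole pure strategies does not allow.

**Theorem 5.7** *On a perturbed game with $N$ sequences and coupling $\Lambda$, the sequence-form double-oracle algorithm returns an exact Nash equilibrium after*

$$O\big(\Lambda^4\log N+\Lambda^2\log^2N\big)$$

*iterations in expectation. The constant is absolute, and the bound holds for the expectation of the maximum over all initializations and tie-breaking rules.*

**Proof** There are never more than $N$ iterations, so assume $\Lambda\le N$. Set

$$K=30\Lambda^2+3\log_2N,\qquad L=\lceil\log_2(16\Lambda^3N^6)\rceil=O(\log N),\qquad\theta_*=\frac1{\phi N^2}.$$

For $0\le j\le L$, set

$$\varepsilon_j=4W^22^{-j},\qquad\theta_j=\sqrt{\varepsilon_jK/\Lambda},\qquad\mu_j=\varepsilon_j/\theta_j ,$$

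so that $\Lambda\theta_j/\mu_j=K$. Consider the following four conditions:

1. $k\le K$.
2. $Y(r\theta_j,\mu_j)\le3rK$ for all $j$ and all $r\in\{1,2,4,\dots\}$.
3. No sequence satisfies $0<s(\sigma)\le\theta_*m_\sigma$.
4. $N\Psi(\varepsilon_L)\le\theta_*^2$.

Condition 1 fails with probability at most $2^{1-K}$, by Theorem 5.3. By Lemma 5.4, condition 2 fails with probability at most $2(L+1)e^{-K}$, and condition 3 with probability at most $1/N$. By Lemma 5.5 and Markov's inequality, condition 4 fails with probability at most $4\varepsilon_L\Lambda\phi^2N^5\le1/N$.

The total failure probability is $O(1/N)$, so failures contribute $O(1)$ to the expectation. Assume from now on that all four conditions hold.

*Large gaps.* Lemma 5.6 with $\delta=W$ and $g=4W^2$ shows that at most $2+2K$ iterations have gap above $\varepsilon_0$.

*Small gaps.* If $\operatorname{gap}(z)\le\varepsilon_L$, then $\operatorname{dist}(z)\le\sqrt{N\Psi(\varepsilon_L)}\le\theta_*$ by the Cauchy–Schwarz inequality. By condition 3 and Lemma 5.6 with $g=0$, at most $1+2K$ iterations have gap in $(0,\varepsilon_L]$.

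*Intermediate gaps.* Fix $j<L$ and drop it from the notation. For a profile $z$ with $\operatorname{gap}(z)\le\varepsilon$, split the sum defining $\operatorname{dist}(z)$ into three parts.

- Sequences with $s(\sigma)>\theta m_\sigma$ have $z^*(\sigma)=0$. By (6), they contribute at most $\varepsilon/\theta=\mu$.
- Sequences with $0<s(\sigma)\le\theta m_\sigma$ and $m_\sigma\le\mu$ contribute at most $\mu Y(\theta,\mu)\le3K\mu$.
- At most $k+Y(\theta,\mu)\le4K$ sequences remain. By Cauchy–Schwarz, they contribute at most $\sqrt{4K\Psi(\varepsilon)}$.

Adding the three parts gives

$$\operatorname{dist}(z)\le r_0\theta,\qquad r_0=4\Lambda+2\sqrt{\Lambda\Psi(\varepsilon)/\varepsilon}.$$

Let $r$ be the power of two in $[r_0,2r_0)$. Apply Lemma 5.6 with $\delta=r\theta$ and $g=\varepsilon/2$, noting that

$$\min\{1,2\delta m_\sigma/g\}=\min\{1,4rm_\sigma/\mu\}\le4r\min\{1,m_\sigma/\mu\}.$$

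The number of iterations with gap in $(\varepsilon/2,\varepsilon]$ is at most

$$1+2K+8r\,Y(r\theta,\mu)\le25r^2K .$$

The variable $r$ is defined whether or not the four conditions hold, and Lemma 5.5 gives

$$\mathbb E\,r^2\le4\big(32\Lambda^2+8\Lambda\,\mathbb E\,\Psi(\varepsilon)/\varepsilon\big)\le256\Lambda^2 .$$

Summing over $j$ and counting the final iteration, the expectation is $O(\Lambda^2KL)$. All of these estimates depend only on $c$, so they hold for all runs simultaneously. □

## 6. Domains and Lower Bounds

### 6.1 Games with Small Coupling

**Lemma 6.1** *Consider a game with utilities in $[-1,1]$, and positive numbers $\rho$ and $p(I)$. Suppose that under every pure profile, for all information sets $I$ of player 1 and $J$ of player 2, the play visits both with probability at most $\rho\,p(I)p(J)$. Let the owner of each $\sigma=Ia$ receive $p(I)\,\xi_\sigma z(\sigma)$ from the opponent, where the bonuses $\xi_\sigma$ are independent with densities at most $1/\alpha$. The result is a perturbed game with coupling*

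$$\Lambda=\max\Big\{1,\ \frac{4\rho}{\alpha}\sum_{Ia\in\Sigma}p(I)\Big\}.$$

**Proof** Let $\pi$ and $\pi'$ be continuations at $I$ and $J$. Every leaf contributing to $\pi^\top A\pi'$ follows both information sets and is consistent with a fixed pure profile containing $\pi$ and $\pi'$. Hence $|\pi^\top A\pi'|\le\rho\,p(I)p(J)$, and $m_I=2\sqrt\rho\,p(I)$ satisfies (3). The density condition holds for any $\phi\ge2\sqrt\rho/\alpha$. □

We apply this lemma to two domains, taking $\alpha\le1$.

**Private types.** Nature deals types $i$ and $i'$ with $\Pr[i,i']\le\rho\Pr[i]\Pr[i']$, and each player learns their own type. They then play any game with at most $M$ sequences per type. Taking $p(I)$ to be the probability of the acting player's type gives

$$\Lambda\le8\rho M/\alpha .$$

Independent types have $\rho=1$. Dealing one card to each player from a deck of any size gives $\rho\le2$. In one-card poker with a fixed betting structure and fixed $\alpha$, the expected number of iterations is therefore polylogarithmic in the size of the deck.

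**Private signal streams.** Each player makes $H$ unobserved decisions with $b\ge2$ actions each, and receives a signal before each decision. The players' signal streams are independent of each other and of the actions. Taking $p(I)$ to be the probability of the signal history gives $\Lambda\le16b^H/\alpha$, for any number of possible signals.

### 6.2 Lower Bounds

In the next theorem, each player draws one of $T$ types independently and uniformly. The players then simultaneously choose actions $a,a'\in\{-1,+1\}$, and each receives the bonus of the chosen action. Thus $N=4T$, and Lemma 6.1 gives $\Lambda=16/\alpha$.

**Theorem 6.2** *There are infinite families of such games with each of the following properties.*

1. *For a suitable initial profile, every run takes at least $N/2=\sqrt{\Lambda/8}$ iterations.*
2. *The coupling is $16$, and with probability at least $1/2$, every run from a suitable initial profile takes $\Omega(\log N/\log\log N)$ iterations.*
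3. *With probability at least $1/2$, the equilibrium randomizes in $\Omega(\Lambda^2/\log\Lambda)$ information sets.*

**Proof** For each type, let $\xi$ be its random bonus for $-1$ minus its random bonus for $+1$.

Parts 1 and 2 use one construction. Take an even number $q\ge24$ of blocks with $n$ types each. Odd blocks belong to player 1 and even blocks to player 2. If the dealt types lie in adjacent blocks, the type in the higher block receives $aa'$ from the other. Otherwise this payment is zero.

Let $y_j$ be the mean action in block $j$. For a type in that block, the advantage of $+1$ over $-1$ is $f_j-\xi$, where

$$f_j=\tfrac4q\,(y_{j-1}-y_{j+1}).$$

Here $y_0=1$ and $y_{q+1}$ are constants, implemented by fixed shifts of the bonuses in the end blocks.

*Part 1.* Take $n=1$ and $y_{q+1}=-1$. Draw the bonuses for $-1$ and $+1$ uniformly from $(0,2/q^2)$ and $(-2/q^2,0)$, respectively. Then $0<\xi<4/q^2$ and $\Lambda=8q^2$. Start with every type playing $-1$.

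After $t$ iterations, the blocks $j>t$ still have only that action. Indeed, this property implies $f_j=0<\xi$ for $j>t+1$, so it persists by induction. Thus $y_q=-1$ in the first $q$ iterations.

In an equilibrium, $y_j<1$ implies $f_j\le\xi$, and hence $y_{j-1}\le y_{j+1}+1/q$. If $y_q=-1$, induction gives $y_{q-i}\le-1+i/q$ for all $i\le q$, contradicting $y_0=1$. So none of the first $q=N/2$ iterations finds an equilibrium.

*Part 2.* Take $n=q^{3q}$ and $y_{q+1}=0$, with all bonuses uniform on $[0,1]$. Let $\eta=q^{-q}/4$. For $|f|\le1$, define

$$h(f)=2\Pr[\xi<f]-1=2f-f|f| ,$$

so that $|f|\le|h(f)|\le2|f|$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), an empirical distribution function of $n$ independent samples deviates from the true one by more than $\eta/2$ with probability at most $2e^{-n\eta^2/2}$. So with probability at least $1/2$, the following holds for every block and every $|f|\le1$: if types with $\xi<f$ play $+1$ and types with $\xi>f$ play $-1$, the mean action is within $\eta$ of $h(f)$.

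Start with each type playing $+1$ exactly when $\xi<0$. We claim that after $t$ iterations, the types with $|\xi|>\eta$ in blocks $j>t$ have only their initial action. This property implies $|y_j|\le3\eta$ for $j>t$. It follows that $|f_j|\le24\eta/q\le\eta$ for $j>t+1$, so the property persists. Thus $|y_q|\le3\eta$ in the first $q$ iterations.

In an equilibrium, $|y_j-h(f_j)|\le\eta$, and therefore

$$|y_{j-1}|\le|y_{j+1}|+\tfrac q4\,(|y_j|+\eta).$$

If $|y_q|\le3\eta$, induction gives $|y_{q-i}|\le3\eta q^i$. Then $|y_0|\le3/4$, a contradiction. More than $q=\Theta(\log N/\log\log N)$ iterations are needed.

*Part 3.* Let $T$ be a power of two and let $C$ be a $T\times T$ Hadamard matrix. For types $i$ and $i'$, player 1 receives $C_{ii'}aa'$. Draw all bonuses uniformly from $[0,\alpha]$, where $\alpha^2=2/(T\ln8T)$. Then $\Lambda^2=128\,T\ln8T$.

Let $\boldsymbol\xi$ be the vector of bonus differences of player 1. Since $CC^\top$ is $T$ times the identity, all types of player 1 are indifferent when the mean actions of player 2's types equal $C^\top\boldsymbol\xi/2$. By Hoeffding's inequality, each coordinate of this vector lies outside $(-1,1)$ with probability at most $1/(4T)$. The same argument applies with the players exchanged. With probability at least $1/2$, all $2T=\Omega(\Lambda^2/\log\Lambda)$ types therefore randomize. □

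Part 1 shows that the factor $1/\alpha$ in $8\rho M/\alpha$ cannot be dropped from the iteration bound. Neither can the other two factors.

**Correlation.** Use $q$ blocks of one type each, and deal the pair $\{j,j+1\}$ with probability proportional to $8^{-j}$. Draw the bonuses uniformly from $[0,1]$, and give type 1 an additional $4$ for playing $+1$, which makes that action dominant. For $1<j<q$, the advantage of $+1$ is

$$\tfrac{16}9y_{j-1}-\tfrac29y_{j+1}-\xi ,$$

and for $j=q$ it is $2y_{q-1}-\xi$. So each type $j>1$ strictly prefers to copy a pure action of type $j-1$, and all types play $+1$ in equilibrium. Starting from $-1$ everywhere, the algorithm adds one action per iteration and needs at least $N/2$ iterations.

**Branching.** Use the bigger-number game of Zhang and Sandholm (2024), with one type per player. The players choose numbers from $1$ to $M$. The larger number wins $1$ if the difference is one, and $1/2$ otherwise. Add bonuses uniform on $[0,1/10]$. The game restricted to $\{1,\dots,t\}$ has the unique equilibrium $(t,t)$, and for $t<M$ the best response is $t+1$. Starting from $(1,1)$, the algorithm needs $M$ iterations.

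### 6.3 Discussion of the Results

The results confirm the mechanism behind the conjecture of Bošanský et al. (2014): the algorithm gains from adding many actions at once. In the domains of Section 6.1, information sets that differ only in private observations are handled together, at polylogarithmic cost. A player's own alternative choices enter the bound polynomially. The last two examples have pure equilibria, in line with their observation that small support is not sufficient.

The analysis has four limitations. First, the output is an exact equilibrium of the perturbed game, and only an approximate one of the original game. Second, the bonuses act on realization plans. They are ordinary private action costs when players do not observe each other, but the model differs from independent noise at each leaf. Third, Theorem 5.7 improves on the linear bound only when $\Lambda$ is below roughly $N^{1/4}$. Fourth, it counts iterations, and does not bound the restricted games in terms of the support.

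## 7. Conclusion

In perturbed games with bounded coupling, the equilibrium randomizes in a bounded expected number of information sets. The unmodified sequence-form double-oracle algorithm finds it exactly in $O(\log^2N)$ expected iterations, and $\Omega(\log N/\log\log N)$ iterations can be necessary. With sufficiently small perturbations, games with the same information structure can require linearly many iterations.

The exponent of $\Lambda$ in the iteration bound lies between $1/2$ and $4$ and remains to be determined. It is also open whether similar bounds hold for independent noise at the leaves, and whether public chance events can be handled without increasing the coupling.
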